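# Rate-Optimal Randomized Distribution Features for Similarity and Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of local image features can be treated as a sample from an unknown distribution and stored as one vector of dimension $t$. Shan and Zhang proved that averaged random Fourier features recover the mean map kernel and the squared maximum mean discrepancy with a feature error of order $t^{-1/2}$. The faster rates known for quasi-Monte Carlo features require a bounded domain.

This paper breaks the $t^{-1/2}$ rate for all distributions on $\mathbb R^d$, with no assumption on support, moments or density. We construct weighted Fourier features whose expected error is $O(1/t)$ for the similarity and the squared distance, and hashed features whose expected error is $O(t^{-3/4})$ for the distance itself. The results cover the Gaussian, Laplace, Matérn and rational quadratic kernels, and we prove matching lower bounds for all three rates. The constant for the Gaussian kernel is exponential in $d$, which we show to be unavoidable. We also show that some condition on the kernel is necessary.

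## 1 Introduction

Many learning problems take distributions as inputs. An image, for instance, is often described by a sample of local descriptors. Two such samples can be compared through the mean map kernel $K$ or the maximum mean discrepancy $D$, but both involve all pairs of points. It is more convenient to turn each sample into a short vector once, and then use ordinary inner products and distances.

The randomized distribution feature (RDF) of Shan and Zhang [22] does this by averaging $t$ random Fourier features. For samples $S\sim P$ and $T\sim Q$ of sizes $n$ and $m$, their Theorem 1 gives

$$\mathbb E\,|K^{\rm RDF}(P_S,Q_T)-K(P,Q)|\le 2\sqrt{2\pi\Big(\frac1n+\frac1m+\frac1t\Big)},\tag{1}$$

together with a high-probability version. Their Theorem 2 is a one-sided bound of the same order for $D^2$. According to (1), the vector must be about as long as the sample before its error falls to the sampling error.

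For independent frequencies the rate $t^{-1/2}$ is forced by the central limit theorem. We ask for the best rate that any choice of features can attain, still over all $P$ and $Q$. Our contributions are the following.

- We replace the $t^{-1/2}$ term of (1) by $8A/t$, where $A$ depends only on the kernel. The new feature is again an average of sines and cosines, is unbiased, and costs $O(ndt)$. For a fixed kernel and $m=n$, a dimension of order $\sqrt n$ now suffices instead of $n$.
- We obtain the two-sided rate $1/t$ for $D^2$ and the rate $t^{-3/4}$ for $D$, all with high-probability versions.
- We prove that these rates are optimal in $t$, with no logarithmic gap. For $K$ and $D^2$ this holds even among nonlinear representations.
- We locate the limits of the improvement. Every kernel with a spectral density admits the rate $o(t^{-1/2})$, but one shift-invariant kernel on $\mathbb R$ does not. For the Gaussian kernel, the optimal exponent passes from $1$ to $1/2$ in the range where $d$ is of order $\log t$.

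Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the features and their convergence, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related works

Earlier guarantees fall into two groups. The first uses Monte Carlo features [20]. Sutherland and Schneider [24] and Shan and Zhang [22] obtain the rate $t^{-1/2}$ for arbitrary distributions. Other work gives uniform bounds on compact sets [23] or manifolds [7], or faster evaluation [15]. The GaussianSketch [18] has almost relative error, again of order $t^{-1/2}$.

The second group obtains faster rates on a bounded domain. Quasi-Monte Carlo features [2] achieve $1/t$ up to logarithms [11, 12], with constants that grow with the diameter. Equispaced Fourier grids [3] converge even faster for the Gaussian kernel, but their spacing is tied to the size of the domain. These bounds give nothing in the setting of (1), where $P$ and $Q$ are arbitrary. To our knowledge, no rate better than $t^{-1/2}$ was known there.

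Coresets [19] reach an error of about $1/t$ with $t$ points, and $D$ can be approximated in near-linear time in fixed dimension [5]. Neither method produces vectors that are compared by an inner product.

Several of our tools are borrowed. Weighted Kronecker sequences go back to Haselgrove [10], and averaging the aliasing error over a random generator is standard for lattice rules [6, 13]. Our hashing step is CountSketch [4]. Its $\ell_1$ and $\ell_2$ moment bounds, and the gain from taking medians, are given by Larsen, Pagh and Tětek [14]. Sparse kernel expansions on unbounded domains appear in [20, 25], and ours follows the decomposition of Frazier and Jawerth [8]. The $1/t$ lower bounds use a classical rank argument (see [1]), and Theorem 4(b) uses the idea of a Kronecker set [21].

## 3 Preliminary

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $P_S,\ Q_T$ | Empirical distributions of independent i.i.d. samples of sizes $n,m$ |
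| $\eta$ | $1/n+1/m$ |
| $e(s)$ | $\exp(2\pi i s)$ |
| $\Omega$ | The cube $[-\frac12,\frac12)^d$, with addition modulo 1 |
| $t$ | Dimension of the feature |

### 3.1 Similarity and distance between distributions

Throughout, $\kappa(x-z)$ is a continuous, real, positive-definite kernel on $\mathbb R^d$ with $\kappa(0)=1$. By Bochner's theorem, $\kappa(y)=\int e(w\cdot y)\,d\Lambda(w)$ for a symmetric probability measure $\Lambda$. A density of $\Lambda$ is called a spectral density. With the mean embedding $\mu(P)=\int\kappa(x-\cdot)\,dP(x)$ in the reproducing kernel Hilbert space [9], put

$$K(P,Q)=\langle\mu(P),\mu(Q)\rangle,\qquad D(P,Q)=\|\mu(P)-\mu(Q)\|.$$

We write $K$ and $D$ for these population values.

A random map $\phi:\mathbb R^d\to\mathbb R^t$, drawn independently of the data, defines the *distribution feature* $\Phi(P)=\int\phi\,dP$. Its estimates are

$$K^\phi(P,Q)=\langle\Phi(P),\Phi(Q)\rangle,\qquad D^\phi(P,Q)=\|\Phi(P)-\Phi(Q)\|.$$

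Given $\delta\in(0,1)$, let $r=\lceil8\log(2/\delta)\rceil$. For $t\ge2r$, the *median version* of an estimate is its median over $r$ independent features of dimension $\lfloor t/r\rfloor$, all applied to the same samples.

### 3.2 Cell decomposition of a kernel

For $f\in L^1(\Omega)$ define

$$\check f(y)=\int_\Omega f(\theta)e(\theta\cdot y)\,d\theta,\qquad a(f)=\sup_{y\in\mathbb R^d}\sum_{h\in\mathbb Z^d}|\check f(y+h)|.$$

A *cell decomposition* of $\kappa$ is a countable expansion

$$\kappa(y)=\sum_j\check f_j(M_jy),$$

where each $f_j\in L^1(\Omega)$ is even and nonnegative and each $M_j$ is a real $d\times d$ matrix. Its constants are

$$A=\Big(\sum_j\sqrt{a(f_j)}\Big)^2,\qquad B=\sum_j a\big(\sqrt{f_j}\big).$$

They are finite for the usual kernels.

**Proposition 1.** *Every cell decomposition satisfies $A\le B^2$. Moreover:*

*(a) Let $\kappa(y)=\int e^{-\gamma\|y\|^2}d\nu(\gamma)$, where $\nu$ is a probability measure on $(0,\infty)$, and let $\nu_i=\nu([4^i,4^{i+1}))$. There is a decomposition with $B\le C_d\sum_{i\in\mathbb Z}\sqrt{\nu_i}$. The sum is finite if $\int\log^2\gamma\,d\nu<\infty$, which covers all Gaussian, Laplace, Matérn and rational quadratic kernels.*

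*(b) Both constants multiply under tensor products of kernels. In particular, the Gaussian kernel of any bandwidth has $A,B\le C^d$ for an absolute constant $C$.*

*(c) If $\kappa$ and its weak derivatives up to order $d+1$ are integrable, there is a decomposition with $A<\infty$.*

## 4 Rate-Optimal Distribution Features

### 4.1 Kronecker RDF based similarity

Suppose $A<\infty$ and $t\ge2$. The *Kronecker RDF* is built in three steps.

1. Draw $u,\alpha$ independently and uniformly from $\Omega$. Set $\theta_l=u+l\alpha \bmod 1$ and $N_j=\big\lfloor\frac t4\sqrt{a(f_j)/A}\big\rfloor$.
2. For each $j$ with $N_j\ge1$ and each integer $|l|<N_j$, take the frequency $M_j^{\top}\theta_l$ with weight $f_j(\theta_l)(N_j-|l|)/N_j^2$.
3. Let $\rho=\sum_{j:N_j=0}\int f_j$. If $\rho>0$, draw one pair $(j,\theta)$ from these remaining cells with density $f_j(\theta)/\rho$, and take the frequency $M_j^\top\theta$ with weight $\rho$.

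A frequency $w$ with weight $c$ contributes the coordinates $\sqrt c\cos(2\pi w\cdot x)$ and $\sqrt c\sin(2\pi w\cdot x)$ to $\phi(x)$. Since $\sum_jN_j\le t/4$, there are at most $t/2$ frequencies. Unused coordinates are zero. Once the frequencies and weights are drawn, $\Phi(P_S)$ costs $O(ndt)$.

A regular grid of frequencies is accurate except near certain aliases of the origin. The random step $\alpha$ makes aliasing unlikely at any given $x-z$, however large it is.

**Theorem 1.** *Let $A<\infty$. For all distributions $P,Q$ on $\mathbb R^d$, the Kronecker RDF gives an unbiased estimate of $K$, and*

$$\mathbb E\,|K^\phi(P_S,Q_T)-K|\le\sqrt{\frac1n+\frac1m}+\frac{8A}{t}.\tag{2}$$

*With probability at least $1-\delta$, the median version has error at most*

$$\sqrt{2\Big(\frac1n+\frac1m\Big)\log\frac4\delta}+\frac{64Ar}{t}.\tag{3}$$

*If $\kappa$ is only assumed to have a spectral density, there are weighted Fourier features satisfying (2) with $8A/t$ replaced by a term $o(t^{-1/2})$ that does not depend on $P,Q,n,m$.*

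The feature error $\sqrt{\log(2/\delta)/t}$ of [22] is thus replaced by its square, up to a constant depending on the kernel.

### 4.2 Hashed RDF based distance

The Kronecker RDF also estimates $D^2$ at rate $1/t$. Taking square roots, however, gives only $t^{-1/2}$ when $D$ is small. A second feature does better.

Suppose $B<\infty$. Let $g_j=(\sqrt{f_j})^{\vee}$, which is real because $f_j$ is even. For indices $i=(j,h)$ with $h\in\mathbb Z^d$, put $\psi_i(x)=g_j(M_jx+h)$. Give each index an independent uniform bucket $b(i)\in\{1,\dots,t\}$ and an independent uniform sign $s(i)$. The *hashed RDF* is defined by

$$\phi(x)_l=\sum_{i:\,b(i)=l}s(i)\psi_i(x),\qquad l=1,\dots,t.$$

The series converge absolutely, since $\|\psi(x)\|_1\le B$. They can be made finite: dropping terms of total absolute value at most $1/t$ for each $x$ changes $D^\phi$ by at most $2/t$.

**Theorem 2.** *Let $P,Q$ be any distributions on $\mathbb R^d$. If $A<\infty$, the Kronecker RDF satisfies*

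$$\mathbb E\,|D^\phi(P_S,Q_T)^2-D^2|\le2D\sqrt\eta+\eta+\frac{32A}{t}.\tag{4}$$

*If $B<\infty$, the hashed RDF satisfies (2) and (4) with $A$ replaced by $B^2/8$, and also*

$$\mathbb E\,|D^\phi(P_S,Q_T)-D|\le\sqrt\eta+\frac{3B}{t^{3/4}}.\tag{5}$$

*Let $\sigma=\sqrt\eta\,\big(1+\sqrt{2\log(2/\delta)}\big)$. The median versions of the estimates in (4) and (5) have errors at most $2D\sigma+\sigma^2+256Ar/t$ and $\sigma+16B(r/t)^{3/4}$ respectively, each with probability at least $1-\delta$.*

### 4.3 Summary of the proposed features

Table 2 compares the feature errors with the lower bounds of the next section. For each kernel named in Proposition 1(a), the last two columns differ by a factor independent of $t$.

**Table 2.** Expected feature error over all distributions on $\mathbb R^d$

| Quantity | Earlier order | Upper bound | Lower bound |
|---|---|---|---|
| $K$ | $t^{-1/2}$ | $8A/t$ | $1/(4t)$ |
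| $D^2$ | $t^{-1/2}$ | $32A/t$ | $1/(2t+4)$ |
| $D$ | $t^{-1/2}$ | $3Bt^{-3/4}$ | $c\,t^{-3/4}$ |

## 5 Optimality

A *representation* is any random map $\Phi$, possibly nonlinear, from finitely supported distributions to $\mathbb R^t$. Define

$$\mathcal E_t^K=\inf_\Phi\sup_{P,Q}\mathbb E\,|\langle\Phi(P),\Phi(Q)\rangle-K(P,Q)|.$$

Define $\mathcal E_t^{D^2}$ in the same way for the squared distance. Define $\mathcal E_t^D$ for the distance, with the infimum restricted to distribution features $\Phi(P)=\int\phi\,dP$. None of these quantities involves sampling error.

**Theorem 3.** *If $\kappa(y)\to0$ as $\|y\|\to\infty$, then for an absolute constant $c>0$ and all $t\ge1$,*

$$\mathcal E_t^K\ge\frac1{4t},\qquad\mathcal E_t^{D^2}\ge\frac1{2t+4},\qquad\mathcal E_t^D\ge c\,t^{-3/4}.$$

*Furthermore, every representation has worst-case mean squared error at least $1/(4t)$ for $K$.*

The last statement shows that no variance calculation could give (2). It also shows that a single inner product cannot have exponential tails at scale $1/t$, which is why (3) uses a median.

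The next theorem concerns the roles of the dimension and the kernel.

**Theorem 4.** *(a) For every $\beta>1/2$ there are $c_\beta,C_\beta>0$ such that the Gaussian kernel has $\mathcal E^K_t\ge c_\beta t^{-\beta}$ whenever $d\ge C_\beta\log(2t)$.*

*(b) There is a continuous shift-invariant kernel on $\mathbb R$ with $\mathcal E_t^K\ge1/(111\sqrt t)$ for all $t$.*

Together with (1), (2) and Proposition 1(b), part (a) gives, for the Gaussian kernel as $t\to\infty$,

$$\mathcal E_t^K=\begin{cases}t^{-1+o(1)}&\text{if }d/\log t\to0,\\ t^{-1/2+o(1)}&\text{if }d/\log t\to\infty.\end{cases}$$

Taking $\beta=3/4$ also shows that any bound $C(d)/t$ requires $C(d)$ to grow exponentially.

## 6 Conclusion and Discussion

For the standard kernels in any fixed dimension, we have determined the optimal accuracy of a distribution feature over all distributions. It is of order $1/t$ for the similarity and the squared distance, and of order $t^{-3/4}$ for the distance.

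The gain requires $t$ to be large compared with the constants of the kernel, so we do not claim a practical gain for high-dimensional descriptors such as SIFT. Theorem 4 shows that, in the worst case, every representation faces this obstacle. The exact exponent when $d$ is proportional to $\log t$ remains open, as does the optimal distance rate for nonlinear representations.

## APPENDIX

Besides elementary inequalities, we use two standard results.

- **McDiarmid's inequality** [16]. If changing the $i$-th of several independent variables changes $X$ by at most $c_i$, then $\Pr(X-\mathbb EX\ge s)\le\exp(-2s^2/\sum c_i^2)$.
- **Bonami's inequality** [17, Theorem 9.21]. A polynomial $U$ of degree at most $k$ in independent uniform signs satisfies $\|U\|_q\le(q-1)^{k/2}\|U\|_2$ for $q\ge2$.

**Proof 1 (to Proposition 1).** The numbers $g_j(y+h)$, $h\in\mathbb Z^d$, are the Fourier coefficients of $\sqrt{f_j(\theta)}\,e(\theta\cdot y)$ on $\Omega$. By Parseval's identity,

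$$\check f_j(y-y')=\sum_hg_j(y+h)g_j(y'+h).\tag{6}$$

Set $y'=0$ and sum absolute values over the integer translates of $y$. This gives $a(f_j)\le a(\sqrt{f_j})^2$, hence $A\le B^2$.

Fix a smooth, even $\chi\ge0$ supported in $\{1/16\le\|\theta\|\le1/4\}$ such that $\sum_{j\in\mathbb Z}\chi(2^{-j}w)^2=1$ for $w\ne0$. If $\kappa$ has spectral density $p$, a change of variables shows that

$$f_j(\theta)=2^{jd}p(2^j\theta)\chi(\theta)^2,\qquad M_j=2^jI$$

is a cell decomposition. We use it in (a) and (c).

(a) Write $s=2^j/\sqrt\gamma$. Then $\sqrt{f_j}=\chi\sqrt{F_j}$, where

$$F_j(\theta)=\int(\sqrt\pi s)^de^{-\pi^2s^2\|\theta\|^2}d\nu(\gamma)>0.$$

Fix $\theta$ in the support of $\chi$. Let $\mathbb E_\theta$ denote expectation under the probability measure proportional to this integrand times $\nu$. Put $k=d+1$ and $Y=(1+s)^2\ge1$. For multi-indices $|\beta|\le k$, differentiation and Jensen's inequality give

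$$|\partial^\beta F_j|/F_j\le C_d\,\mathbb E_\theta Y^{|\beta|}\le C_d(\mathbb E_\theta Y^{2k})^{|\beta|/2k}.$$

By the chain rule, $\partial^\beta\sqrt{F_j}$ is a linear combination of terms $\sqrt{F_j}\prod_l(\partial^{\beta_l}F_j/F_j)$ with $\sum_l|\beta_l|=|\beta|$. Therefore

$$\big|\partial^\beta\sqrt{F_j}\big|^2\le C_dF_j\,\mathbb E_\theta Y^{2k}\le C_d\int\min(s,1/s)\,d\nu\le C_d\sum_i2^{-|i-j|}\nu_i,$$

where the middle step uses $\|\theta\|\ge1/16$ and $C_d$ may change at each step. Integrating by parts $k$ times yields

$$|g_j(y)|\le C_d(1+\|y\|)^{-d-1}\sum_i2^{-|i-j|/2}\sqrt{\nu_i}.$$

Summing over the integer translates of $y$, and then over $j$, gives the bound on $B$.

By Cauchy–Schwarz, $\sum_i\sqrt{\nu_i}$ is finite if $\sum_i(1+i^2)\nu_i$ is, and the latter follows from the logarithmic moment condition. The condition holds for Gaussian kernels ($\gamma$ is constant), rational quadratic kernels ($\gamma$ is gamma distributed) and Matérn kernels, including the Laplace kernel ($1/\gamma$ is gamma distributed).

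(b) Use the cells $f_j\otimes f'_{j'}$ with block-diagonal matrices, and note that $a(f\otimes f')=a(f)a(f')$. The Gaussian kernel is a product of $d$ one-dimensional Gaussians. By (a), each has constants bounded independently of $\gamma$.

(c) Since $\kappa$ is integrable, it has a spectral density. Let $\zeta=(\chi^2)^\vee$ and $\zeta_j=2^{jd}\zeta(2^j\cdot)$, so that $\check f_j(2^jy)=(\kappa*\zeta_j)(y)$. The function $\zeta$ is Schwartz and all its moments vanish. Young's inequality and Taylor's formula therefore give $\|\kappa*\zeta_j\|_1\le C_\kappa\min(1,2^{-j(d+1)})$. Hence

$$\|\check f_j\|_1=2^{jd}\|\kappa*\zeta_j\|_1\le C_\kappa2^{-|j|}.$$

Choose a Schwartz function $\omega$ whose Fourier transform equals 1 on $\Omega$. Then $\check f_j=\check f_j*\omega$, so $a(f_j)\le\|\check f_j\|_1\sup_y\sum_h|\omega(y+h)|$. Thus $A<\infty$. ∎

**Proof 2 (to Theorem 1).**

*One cell.* For $f\in L^1(\Omega)$ and $N\ge1$, let

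$$I_Nf(y)=\sum_{|l|<N}\frac{N-|l|}{N^2}f(\theta_l)e(\theta_l\cdot y).$$

Each $\theta_l$ is uniform and the coefficients sum to 1, so $\mathbb E I_Nf(y)=\check f(y)$. The normalized Fejér kernel

$$F(s)=\sum_{|l|<N}\frac{N-|l|}{N^2}e(ls)=\Big|\frac1N\sum_{l=0}^{N-1}e(ls)\Big|^2$$

satisfies $0\le F\le1$, $F(0)=1$ and $\int_0^1F=1/N$.

The $h$-th Fourier coefficient of $f(\theta)e(\theta\cdot y)$ on $\Omega$ is $\check f(y-h)$. If $a(f)<\infty$, this function equals its Fourier series almost everywhere. Hence, almost surely,

$$I_Nf(y)-\check f(y)=\sum_{h\ne0}\check f(y-h)\,e(h\cdot u)\,F(h\cdot\alpha).$$

For every nonzero $h\in\mathbb Z^d$, the variable $h\cdot\alpha$ is uniform modulo 1, so $\mathbb EF(h\cdot\alpha)=1/N$. Consequently

$$\mathbb E|I_Nf(y)-\check f(y)|\le a(f)/N\qquad\text{for every }y\in\mathbb R^d.\tag{7}$$

If $f\in L^2(\Omega)$, the same expansion holds in $L^2(du)$ for each $\alpha$. Parseval's identity and $F^2\le F$ then give

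$$\mathbb E|I_Nf(y)-\check f(y)|\le\|f\|_2/\sqrt N.\tag{8}$$

*All cells.* Put $y=x-z$, $a_j=a(f_j)$ and $\tau=t/4$. By construction,

$$\langle\phi(x),\phi(z)\rangle=\sum_{j:N_j\ge1}\operatorname{Re}I_{N_j}f_j(M_jy)+\rho\cos(2\pi w\cdot y),$$

where $w$ is the frequency from step 3. The expectation is $\kappa(y)$, and the last term differs from its mean by at most $2\rho$.

If $N_j\ge1$, then $N_j\ge\frac\tau2\sqrt{a_j/A}$, so $a_j/N_j\le2\sqrt{a_jA}/\tau$. If $N_j=0$, then $\sqrt{a_j}<\sqrt A/\tau$, so $\int f_j\le a_j\le\sqrt{a_jA}/\tau$. By (7),

$$\mathbb E|\langle\phi(x),\phi(z)\rangle-\kappa(x-z)|\le\sum_j\frac{2\sqrt{a_jA}}\tau=\frac{8A}t.\tag{9}$$

Averaging over pairs of sample points shows that, given the samples, $K^\phi(P_S,Q_T)$ estimates $K(P_S,Q_T)$ without bias and with expected error at most $8A/t$.

*Sampling error.* We have

$$K(P_S,Q_T)-K=\langle\mu(P_S)-\mu(P),\mu(Q_T)\rangle+\langle\mu(P),\mu(Q_T)-\mu(Q)\rangle.$$

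Both terms are centred. They are uncorrelated because the first is centred given $T$. Their second moments are at most $1/n$ and $1/m$. This proves unbiasedness and (2).

*High probability.* Changing one sample point changes $K(P_S,Q_T)$ by at most $2/n$ or $2/m$. By McDiarmid's inequality, $|K(P_S,Q_T)-K|\le\sqrt{2\eta\log(4/\delta)}$ with probability at least $1-\delta/2$.

Given the samples, the $r$ estimates are independent. By Markov's inequality, each exceeds four times its expected-error bound with probability at most $1/4$. At least half of them do so with probability at most $e^{-r/8}\le\delta/2$. Since $\lfloor t/r\rfloor\ge t/(2r)$, we obtain (3).

*General spectral density $p$.* For $R\ge1$ put $p_R=\min(p,R)\mathbf 1_{R\Omega}$ and $\rho_R=\int(p-p_R)$. Let $t\ge8$ and $N=\lfloor t/8\rfloor$. Apply $I_N$ to the cell $f(\theta)=R^dp_R(R\theta)$ with $M=RI$. Add $N$ independent frequencies drawn from $(p-p_R)/\rho_R$, each of weight $\rho_R/N$, omitting them if $\rho_R=0$. This uses at most $t$ coordinates.

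Any smooth $g$ compactly supported in the interior of $\Omega$ has $a(g)<\infty$. Apply (7) to $g$ and (8) to $f-g$. The expected error at every $y$ is then at most

$$\frac{a(g)}N+\frac{\|f-g\|_2+\rho_R}{\sqrt N}.$$

Such $g$ are dense in $L^2(\Omega)$. Hence $\sqrt N$ times the worst expected error has upper limit at most $\rho_R$. Since $\rho_R\to0$, letting $R$ grow slowly enough with $t$ gives $o(t^{-1/2})$. ∎

**Proof 3 (to Theorem 2).** Let $\xi=\mu(P_S)-\mu(P)-\mu(Q_T)+\mu(Q)$ and $D_0=D(P_S,Q_T)$. Then $\mathbb E\|\xi\|^2\le\eta$, and

$$|D_0-D|\le\|\xi\|,\qquad|D_0^2-D^2|\le2D\|\xi\|+\|\xi\|^2.\tag{10}$$

The measure $P_S-Q_T$ has total variation norm at most 2. Given the samples, (9) therefore implies $\mathbb E|D^\phi(P_S,Q_T)^2-D_0^2|\le32A/t$. With (10), this proves (4).

For the hashed RDF, (6) gives $\langle\psi(x),\psi(z)\rangle=\kappa(x-z)$. Denote the hashing map by $\Pi$. For $v,v'\in\ell_1$,

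$$\langle\Pi v,\Pi v'\rangle-\langle v,v'\rangle=\sum_{i\ne i'}v_iv'_{i'}\,s(i)s(i')\,\mathbf 1\{b(i)=b(i')\}.$$

The expected absolute value of this sum is at most $\|v\|_1\|v'\|_1/t$. Thus (9) holds with $B^2/t$ on the right, which gives the stated versions of (2) and (4).

Now fix the samples and take $v=v'=\int\psi\,d(P_S-Q_T)$. Then $\|v\|_1\le2B$ and $\|v\|_2=D_0$. Call the sum above $\Delta$. Terms belonging to different unordered pairs are orthogonal, so

$$\mathbb E|\Delta|\le4B^2/t,\qquad\mathbb E|\Delta|\le(\mathbb E\Delta^2)^{1/2}\le D_0^2\sqrt{2/t}.$$

If $D_0=0$, there is no feature error. Otherwise, the geometric mean of these two bounds gives

$$\mathbb E|D^\phi(P_S,Q_T)-D_0|\le\mathbb E|\Delta|/D_0\le2^{5/4}Bt^{-3/4}.$$

With (10), this proves (5).

Finally, McDiarmid's inequality gives $\|\xi\|\le\sigma$ with probability at least $1-\delta/2$. The median argument of Proof 2 multiplies each feature bound by 4 and replaces $t$ by $t/(2r)$. This yields $256Ar/t$ and $16B(r/t)^{3/4}$. ∎

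**Proof 4 (to Theorem 3).**

*Similarity and squared distance.* Let $X$ be a symmetric $N\times N$ matrix of rank at most $k$, and let $\Pi_0$ be the orthogonal projector onto its null space. Then $\operatorname{tr}((I-X)\Pi_0)\ge N-k$, and the entries of $\Pi_0$ lie in $[-1,1]$. Also, $I-X$ has eigenvalue 1 with multiplicity at least $N-k$. Hence

$$\sum_{i,j}|(I-X)_{ij}|\ge N-k,\qquad\sum_{i,j}(I-X)_{ij}^2\ge N-k.\tag{11}$$

Take $N$ point masses so far apart that their kernel matrix is arbitrarily close to $I$. Let $\Phi_1,\dots,\Phi_N$ be their representations.

For $K$, apply (11) with $N=2t$ and $X_{ij}=\langle\Phi_i,\Phi_j\rangle$, take expectations, and divide by $N^2$. This gives both bounds $1/(4t)$.

For $D^2$, take $N=2t+4$ and $X_{ij}=1-\frac12\|\Phi_i-\Phi_j\|^2$, which has rank at most $t+2$. The error matrix is arbitrarily close to $2(I-X)$, which gives $1/(2t+4)$.

*Distance: reduction to a matrix.* Suppose a distribution feature has expected distance error at most $\varepsilon>0$. Let $M=4t$, choose $2M$ distinct points $x_i,x_i'$, and define the random $t\times M$ matrix $L$ by

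$$Lz=\frac1{\sqrt2}\sum_iz_i\big(\phi(x_i)-\phi(x_i')\big).$$

The measure $\sum_iz_i(\delta_{x_i}-\delta_{x_i'})/\sqrt2$ equals $\|z\|_1(P-Q)/\sqrt2$ for some distributions $P,Q$. If the points are far enough apart, the norm of its embedding is within $\varepsilon\|z\|_1/4$ of $\|z\|_2$, for all $z$. Writing $\Delta(z)=\big|\|Lz\|_2-\|z\|_2\big|$, we obtain

$$\mathbb E\Delta(z)\le\varepsilon\|z\|_1\qquad\text{for all }z\in\mathbb R^M.\tag{12}$$

*Distance: the error is spread over many rows and columns.* Fix $L$ and put $H=L^\top L-I$. Consider the matrices $W$ with $0\le W_{ij}\le H_{ij}^2$ and all row and column sums at most 1. Choose one that maximizes $T=\sum_{i,j}W_{ij}$.

Let $J$ be the set of indices whose row sum and column sum are both less than 1. Then $|J|\ge M-2T$. By maximality, $W_{ij}=H_{ij}^2$ on $J\times J$. Applying (11) to the corresponding submatrix of $L^\top L$ gives $T\ge|J|-t\ge3t-2T$. Therefore $T\ge t$.

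*Distance: a sparse vector detects the error.* Put $p=t^{-1/2}$. Let $u,v\in\mathbb R^M$ be independent of $L$, with independent entries equal to $0$ with probability $1-p$ and to $\pm1$ with probability $p/2$ each. The variable $Z=\sum W_{ij}u_i^2v_j^2$ has mean $p^2T\ge1$. Only terms sharing a row or a column are correlated, so

$$\operatorname{Var}Z\le p^2T+2p^3T\le3\,\mathbb EZ.$$

Thus $\mathbb EZ^2\le4(\mathbb EZ)^2$, and the Paley–Zygmund inequality gives $\Pr(Z\ge1/2)\ge1/16$.

Given the supports of $u$ and $v$, the variable $u^\top Hv$ is a polynomial of degree two in uniform signs, with second moment at least $Z$. By the Bonami and Paley–Zygmund inequalities, its square is at least $Z/2$ with conditional probability at least $1/324$. Hence, for every $L$,

$$\Pr(|u^\top Hv|\ge1/2)\ge c_0:=1/5184.$$

We have $4u^\top Hv=(u+v)^\top H(u+v)-(u-v)^\top H(u-v)$, and $u+v$ and $u-v$ have the same law. So $z=u+v$ satisfies $|z^\top Hz|\ge1$ with probability at least $c_0/2$.

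On this event $\Delta(z)^2+2\Delta(z)\|z\|_2\ge1$. Also $\|z\|_2\ge1$, because $z$ is a nonzero integer vector. It follows that $\Delta(z)\|z\|_2\ge1/4$.

Finally, $\mathbb E\|z\|_2^2=8\sqrt t$, and $\|z\|_1$ is at most a $\mathrm{Bin}(8t,p)$ variable, so $\mathbb E\|z\|_1^2\le72t$. Averaging over $L$ and using (12) and Cauchy–Schwarz,

$$c_0/8\le\mathbb E\big[\Delta(z)\|z\|_2\big]\le\varepsilon\,\mathbb E\big[\|z\|_1\|z\|_2\big]\le24\,\varepsilon\,t^{3/4}.$$

This proves the bound with $c=c_0/192$. ∎

**Proof 5 (to Theorem 4).**

(a) Let a representation have expected similarity error at most $\varepsilon$, and write $\phi(x)=\Phi(\delta_x)$. Put $c_x=1/\max(1,\|\phi(x)\|)$ and

$$R(x,z)=\kappa(x-z)-c_xc_z\langle\phi(x),\phi(z)\rangle.$$

Then $|R|\le2$. Since $1-c_x\le\frac12\big|\|\phi(x)\|^2-1\big|$ and $1-c_xc_z\le(1-c_x)+(1-c_z)$, we also have $\mathbb E|R(x,z)|\le2\varepsilon$.

Fix $q\ge2$ and an integer $b\ge3$. Let $j=\lceil\log_b(2t)\rceil$ and suppose $d\ge bj$. Embed the cube $\{\pm1\}^{bj}$ in $\mathbb R^d$, scaled so that neighbouring vertices have kernel value $1-2/b$. On this cube the Gaussian kernel equals

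$$\prod_{i=1}^{bj}\Big(1-\frac1b+\frac{x_iz_i}b\Big).$$

All norms and inner products below use the uniform probability measure on the cube or its square. Fix a realization of $\Phi$ with $\|R\|_1\le2\varepsilon$.

Split the coordinates into $j$ groups of size $b$. The $b^j$ monomials containing one variable from each group are orthonormal eigenfunctions of the kernel. Their common eigenvalue is

$$\lambda=b^{-j}(1-1/b)^{(b-1)j}\ge(3b)^{-j}.$$

Within their span, the functions orthogonal to the $t$ coordinates of $x\mapsto c_x\phi(x)$ form a space of dimension $N\ge b^j-t\ge b^j/2$. Let $v_1,\dots,v_N$ be an orthonormal basis of this space, and put $U(x,z)=\sum_iv_i(x)v_i(z)$.

Then $\langle R,U\rangle=\lambda N$, $\|U\|_2=\sqrt N$, and $U$ has degree $2j$. The Hölder and Bonami inequalities give

$$\lambda N\le\|R\|_{q/(q-1)}\|U\|_q\le2\varepsilon^{1-1/q}q^j\sqrt N.$$

Hence $\varepsilon^{1-1/q}\ge(3q\sqrt b)^{-j}/\sqrt8$. Since $j\le1+\log_b(2t)$,

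$$\varepsilon\ge c_{q,b}\,t^{-\frac{1/2+\log_b(3q)}{1-1/q}}.$$

Choose $q$, and then $b$, so large that the fraction in the exponent is at most $\beta$.

(b) List the $\{0,1\}$-valued dyadic step functions on $[0,1)$ as $b_1,b_2,\dots$, with each occurring infinitely often. Define

$$w(\omega)=\pi\sum_{i\ge1}2^{-i^2}b_i(\omega),\qquad\kappa(y)=\int_0^1\cos(w(\omega)y)\,d\omega.$$

This is a continuous positive-definite function with $\kappa(0)=1$. Modulo $2\pi$, the number $2^{i^2}w(\omega)$ is within $\pi4^{-i}$ of $\pi b_i(\omega)$.

Let $N$ be the power of two in $[24t,48t)$. Identify each $s\in\{\pm1\}^N$ with a step function $(-1)^{b_i}$ of large index $i$, and set $x_s=2^{i^2}$. Then all the values $\kappa(x_s-x_{s'})$ can be made arbitrarily close to $\langle s,s'\rangle/N$.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. Greedy selection therefore gives a set $\mathcal C$ of at least $e^{N/8}$ sign vectors with pairwise Hamming distances at least $N/4$.

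For $s'\in\mathcal C$ put $G_{s'}(s)=\langle s,s'\rangle/\sqrt N$. In $L^1$ of the uniform cube these functions have norm at most 1. Khintchine's inequality $\|\sum_i a_is_i\|_1\ge\|a\|_2/\sqrt3$ shows that their pairwise distances exceed $1/2$.

Suppose $\mathcal E_t^K<1/(16\sqrt N)$. Then some realization of a representation makes the functions

$$s\mapsto\sqrt N\,\langle\Phi(\delta_{x_s}),\Phi(\delta_{x_{s'}})\rangle,\qquad s'\in\mathcal C,$$

approximate the $G_{s'}$ with average $L^1$ error below $1/16$. At least half of them have error below $1/8$.

Those functions lie in a space of dimension at most $t$, have norm at most $9/8$, and are more than $1/4$ apart. Comparing the volumes of balls of radii $1/8$ and $10/8$ shows that there are at most $10^t$ of them. Thus $e^{3t}\le e^{N/8}\le2\cdot10^t\le20^t$, which is false. Hence $\mathcal E_t^K\ge1/(16\sqrt{48t})\ge1/(111\sqrt t)$. ∎

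## REFERENCES

[1] N. Alon, 'Perturbed identity matrices have high rank: proof and applications', *Combinatorics, Probability and Computing*, **18**, (2009).

[2] H. Avron, V. Sindhwani, J. Yang, and M. W. Mahoney, 'Quasi-Monte Carlo feature maps for shift-invariant kernels', *Journal of Machine Learning Research*, **17**(120), (2016).

[3] A. Barnett, P. Greengard, and M. Rachh, 'Uniform approximation of common Gaussian process kernels using equispaced Fourier grids', *Applied and Computational Harmonic Analysis*, (2024).

[4] M. Charikar, K. Chen, and M. Farach-Colton, 'Finding frequent items in data streams', in *ICALP*, (2002).

[5] I. Choi, S. Pandey, and P. Sarkar, 'Minimax-optimal kernel two-sample testing in sub-quadratic time', arXiv:2612.05470, (2026).

[6] J. Dick, T. Goda, and K. Suzuki, 'Tractability results for integration in subspaces of the Wiener algebra', arXiv:2410.09060, (2024).

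[7] S. Dutta and K. Dutta, 'Low-dimensional embeddings for Gaussian kernels on manifolds', arXiv:2609.15179, (2026).

[8] M. Frazier and B. Jawerth, 'Decomposition of Besov spaces', *Indiana University Mathematics Journal*, **34**, (1985).

[9] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, 'A kernel two-sample test', *Journal of Machine Learning Research*, **13**, (2012).

[10] C. B. Haselgrove, 'A method for numerical integration', *Mathematics of Computation*, **15**, (1961).

[11] Y. Huang and Z. Huang, 'Randomized quasi-Monte Carlo features for kernel approximation', arXiv:2503.06041, (2025).

[12] Z. Huang, J. Sun, and Y. Huang, 'Quasi-Monte Carlo features for kernel approximation', in *ICML*, (2024).

[13] P. Kritzer, F. Y. Kuo, D. Nuyens, and M. Ullrich, 'Lattice rules with random $n$ achieve nearly the optimal $\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension', arXiv:1706.04502, (2017).

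[14] K. G. Larsen, R. Pagh, and J. Tětek, 'CountSketches, feature hashing and the median of three', in *ICML*, (2021).

[15] S. Mahabadi, S. Silwal, and T. Wagner, 'Random Fourier features in near-linear time', arXiv:2610.14751, (2026).

[16] C. McDiarmid, 'On the method of bounded differences', in *Surveys in Combinatorics*, (1989).

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[18] J. M. Phillips and W. M. Tai, 'The GaussianSketch for almost relative error kernel distance', in *APPROX/RANDOM*, (2020).

[19] J. M. Phillips and W. M. Tai, 'Near-optimal coresets of kernel density estimates', *Discrete & Computational Geometry*, **63**, (2020).

[20] A. Rahimi and B. Recht, 'Random features for large-scale kernel machines', in *NIPS*, (2007).

[21] W. Rudin, *Fourier Analysis on Groups*, Wiley, 1990.

[22] H. Shan and J. Zhang, 'Randomized distribution feature for image classification', in *ECAI*, (2016). doi:10.3233/978-1-61499-672-9-426.

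[23] B. Sriperumbudur and Z. Szabó, 'Optimal rates for random Fourier features', in *NIPS*, (2015).

[24] D. J. Sutherland and J. Schneider, 'On the error of random Fourier features', in *UAI*, (2015).

[25] T. Wagner, Y. Naamad, and N. Mishra, 'Fast private kernel density estimation via locality sensitive quantization', in *ICML*, (2023).
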